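# Complete samples at the optimal rate from data coarsened at random and from twice-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression methods are usually adapted to incomplete data one estimator and one censoring scheme at a time. In this paper, we show that the censoring itself can be removed. Suppose that each of $n$ independent variables with law $P$ is either observed or replaced by a set $A$ containing it, under an unknown coarsening-at-random mechanism. Assume that $1/P(A)$ is integrable and that the probability of an exact observation has essential infimum $c_*>0$. For every $c<c_*$, we turn the records into $(c-o(1))n$ points whose joint law approaches that of a complete sample in total variation. The sets may have any shape. If they form a Vapnik–Chervonenkis class and the bound $c_*$ holds everywhere, a sequential version is exact and needs no tuning. This covers Turnbull's double censoring. For non-atomic laws the constant $c_*$ is optimal in a local minimax sense, and no weaker moment condition suffices. Twice-censoring is not a coarsening at random. For continuous independent censoring, a second construction attains the same optimal rate, and it yields a simple random subsample of any stationary sequence of lifetimes without ties. As a by-product, for independent observations, the exact constructions transfer almost sure rates and cross-validation theorems from complete data.

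**Key Words:** Coarsening at random, Double censoring, Exact simulation, Robust regression, Twice-censoring.

**Mathematical Subject Classification:** 62N01, 62B15, 62G08.

## 1. Introduction

Let $(\mathbf X_i,T_i)$ be independent and identically distributed (iid) pairs formed by a covariate in $\mathbb R^d$ and a lifetime. Given a kernel $K_d$, a bandwidth $h_N$ and a monotone score $\psi$, the kernel M-estimator $m_N(\mathbf x)$ of the regression function $m(\mathbf x)$ is a root in $\theta$ of

$$\sum_{i=1}^N K_d\Big(\frac{\mathbf x-\mathbf X_i}{h_N}\Big)\psi(T_i-\theta)=0. \tag{1}$$

For complete data, the theory of such estimators is classical; see Härdle (1984), Härdle and Marron (1985) and Härdle et al. (1988).

Lifetimes are often censored on the left by a variable $L$ and on the right by a variable $R$. In the twice-censoring model of Patilea and Rolin (2006), $L$ and $R$ are independent. Kebabi and Messaci (2012), Khardani (2019) and Benrabah et al. (2021) adapted kernel, relative error and local linear regression to this model. Volgushev and Dette (2013) treated conditional quantiles. Djelladj et al. (2026) adapted (1), stated the complete-data almost sure rate for it, and proposed a cross-validation rule, which they examined numerically.

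In the double-censoring model of Turnbull (1974), $L\le R$ and the two variables may be dependent. There is no product-limit formula, and the theory rests on an implicit self-consistency equation (Chang, 1990; Gu and Zhang, 1993; Ren and Gu, 1997). The same is true of partly interval-censored data (Huang, 1999). Both schemes are instances of coarsening at random (Heitjan and Rubin, 1991; Gill et al., 1997).

Much of this literature shows that one particular complete-data result survives one particular scheme. A single question lies behind it: do $n$ incomplete records contain a complete sample of size proportional to $n$? Let $G(z)$ be the probability that the value $z$ is observed exactly, and let $c_*$ be its essential infimum. If $G$ is known, it is enough to keep each exact record $z$ with probability $c_*/G(z)$. Estimating $G$ does not settle the question, because an error of order $n^{-1/2}$ in the law of each point is already detectable in a sample of order $n$.

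Our goal is to show that, when $c_*>0$, ignorance of the censoring law costs nothing to first order. We prove the following.

- Every rate $c<c_*$ is attainable in total variation under any coarsening at random whose observed sets $A$ make $1/P(A)$ integrable (Theorem 3.1). The sets need not be nested, and the sample space need not be ordered.
- If moreover the sets form a Vapnik–Chervonenkis (VC) class and $G\ge c_*$ everywhere, exactly iid points can be produced at a mean cost of $1/c_*+o(1)$ records each (Theorem 3.2).
- The constant is optimal for non-atomic laws, and the moment condition cannot be weakened (Theorems 3.3 and 3.4).
- Under twice-censoring by continuous independent variables, every rate below $c_*$ is attained even for stationary lifetimes without ties, with no mixing condition (Theorem 3.5).

The main construction applies the self-consistency step of Efron (1967) and Turnbull (1974) to samples in place of distributions. Completing $N$ records requires a complete sample of size about $(1-c_*)N$. That sample is obtained by completing further records, and so on. The total cost is $N\sum_{j\ge0}(1-c_*)^j=N/c_*$.

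Several ingredients are borrowed. Donors are selected by the soft local times of Popov and Teixeira (2015). The recursion resembles coupling from the past (Propp and Wilson, 1996), and the problem is related to Bernoulli factories (Keane and O'Brien, 1994). Lemma A3 is an entropy argument in the style of Csiszár and Tusnády (1984). The construction for twice-censoring was suggested by Ignatov's theorem on records (see Yao, 1997), and it uses the independence of sequential ranks as in Vovk et al. (2005). The closest published statistical method that we know is the imputation of Taylor et al. (2002) for right-censored data. It reuses donors, so its output is not an iid sample.

Section 2 describes the models and the procedures. Section 3 states the assumptions and the results. Section 4 treats bandwidth selection and prediction, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model and procedures

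### 2.1. Coarsening at random

Let $Z$ have law $P$ on a standard Borel space $\mathcal Z$. Let $\mathcal A$ be a family of subsets of $\mathcal Z$, indexed by a standard Borel space in such a way that the relation $z\in A$ is Borel. The suprema used below are then universally measurable. A coarsening mechanism is a $\sigma$-finite measure $\Gamma$ on $\mathcal A$ such that

$$G(z):=1-\Gamma\{A:z\in A\}\ge0 .$$

Given $Z=z$, the record $O$ is $z$ itself with probability $G(z)$. Otherwise it is a set, with sub-distribution $\mathbf 1_{\{z\in A\}}\Gamma(dA)$. Exact records and set records therefore have sub-distributions

$$G(z)P(dz)\qquad\text{and}\qquad P(A)\Gamma(dA). \tag{2}$$

Sets with $P(A)=0$ are almost surely (a.s.) never recorded. We remove them from $\Gamma$, which changes $G$ only on a null set. The records are iid, and both $P$ and $\Gamma$ are unknown. We put $c_*=\operatorname{ess\,inf}_P G$.

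**Remark 2.1.** Suppose that a random family of disjoint sets is drawn independently of $Z$, and that $Z$ is reported only through the set containing it, if there is one. Then $\Gamma$ is the mean measure of the family, and its total mass is at most the mean number of sets.

- *Double censoring.* Here $Z=(\mathbf X,T)$, and $(L,R)$ is independent of $Z$ with $L\le R$. The sets are $\mathbb R^d\times(-\infty,L]$ and $\mathbb R^d\times(R,\infty)$, so the mass is at most $2$. The covariates of censored units are not used.
- *Partly interval censoring.* Some units are monitored continuously and the others are inspected at random times. The mass is at most one plus the mean number of inspections.
- *Spatial censoring.* A location is hidden when it falls in one of several random regions of any shape.

### 2.2. Completion and cascades

A *$P$-stream* is a Poisson process on $(0,\infty)\times\mathcal Z$ with intensity $dv\,P(dz)$. Equivalently, it is an iid sample attached to the arrival times of an independent unit-rate Poisson process. We attach such artificial times $u_1<u_2<\cdots$ to the records as well.

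A stream of records is *completed* from a stream of donors as follows. Start with the function $s_0\equiv0$ on $\mathcal Z$.

- If $O_i$ is exact, put $Z_i'=O_i$, $\Delta_i=0$ and $s_i=s_{i-1}$.
- If $O_i=A$, consider the unused donors $(v,z)$ with $z\in A$, and use the one that minimizes $v-s_{i-1}(z)$. Let $Z_i'$ be its value and $\Delta_i$ the minimum, and put
$$s_i=s_{i-1}+\Delta_i\mathbf 1_A. \tag{3}$$

The completed stream is $(u_i,Z_i')_{i\ge1}$. In a *cascade*, the levels $j=1,2,\dots$ have separate records and independent times, and level $j$ takes its donors from the completed level $j+1$. The output is the completed level 1.

**The sequential cascade.** To produce its next point, a level reads a fresh record. If that record is a set $A$, it calls on the next level for points until the minimizer is certain. Precisely, let $s$ be its current function (3), and let $v$ be the time of the first donor not yet produced. The calls stop when an unused donor $(v',z')$ already produced satisfies

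$$z'\in A,\qquad v'-s(z')\le v-\sup_A s. \tag{4}$$

We write $M_N$ for the number of records read in producing $N$ outputs.

**The finite cascade.** Fix $c\in(0,1)$ and put

$$\tau_j=(cn-n^{2/3})(1-c)^{j-1},\qquad D=\max\{j:\tau_j>\log n\}.$$

Level $j\le D+1$ keeps only its times in $(0,\tau_j]$. The values at level $D+1$ are independent draws of order $\lceil\sqrt{\log n}\rceil$, defined recursively from fresh records:

- A draw of order $0$ is the next exact record.
- A draw of order $k+1$ reads one record and returns it if it is exact. If it is a set $A$, draws of order $k$ are made until one falls in $A$, and that one is returned.

Levels $D,\dots,1$ are then completed in turn, and the first $\lfloor cn-2n^{2/3}\rfloor$ values of level 1 are returned. The output is arbitrary if a donor is lacking, if level 1 is too short, or if more than $n$ records are needed.

### 2.3. Twice-censoring

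Put $Z_i=(\mathbf X_i,T_i)$, $W_i=\min(T_i,R_i)$ and $Y_i=\max(W_i,L_i)$. We observe $(Y_i,\delta_i,\mathbf X_i)$, where $\delta_i=0$ if $L_i<T_i<R_i$, $\delta_i=1$ if $L_i<R_i<T_i$, and $\delta_i=2$ if $W_i\le L_i$. With $S^R=1-F^R$, the probability of an exact observation is

$$G(t)=F^L(t)S^R(t).$$

A record with $\delta_i=2$ carries information on $T_i$ without confining it to a set, so (2) does not apply.

Consider an infinite row of empty cells. To *insert* a record at position $r$ is to place it in a new cell there, shifting the cells at positions $\ge r$ one step to the right. Number the records after a uniformly random shuffle, and put $r_i=\#\{j\le i:Y_j\le Y_i\}$.

1. Take the records with $\delta_i\ne2$ by increasing $Y_i$, and insert each at position $r_i$. Let $J_i$ be its final position.
2. In a new row, take the records with $\delta_i=0$ by decreasing $Y_i$, and insert each at position $q_i=J_i-r_i+1$.

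The output is the beginning of the second row. To define its length, let $b(t)=\#\{i:Y_i<t\}$.

- In the first pass, follow the cell that has position $b(t)+1$ just before the records with $Y_i\ge t$ are inserted. Let $a(t)$ be the number of times it is shifted.
- In the second pass, follow the cell that has position $a(t)+1$ just before the records with $Y_i<t$ are inserted. Let $k(t)$ be its final position.

For a set $\mathcal T$ containing all the lifetimes, put

$$N_n=\min_{t\in\mathcal T}k(t)-1. \tag{5}$$

For example, the records $(Y,\delta)=(3,1),(5,0),(2,2),(1,0),(4,0)$ give $N_5=3$ with $\mathcal T=\mathbb R$, and the output lifetimes are $5,4,1$.

## 3. Assumptions and main results

A *procedure* is a possibly randomized map from the records to $\mathcal Z^N$. Its *error* under $P$ is the total variation distance between the law of its output and $P^{\otimes N}$. Let $\mathcal N(P)$ be the set of laws $P'\ll P$ with $1/2\le dP'/dP\le2$. We use the following assumptions.

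**C** The total mass $\gamma=\Gamma(\mathcal A)$ is finite.

**G** $c_*>0$.

**V** The family $\mathcal A$ is a VC class, and $G(z)\ge c_*$ for every $z\in\mathcal Z$.

**T** The $T_i$ are a.s. distinct and belong to $\mathcal T$. The variables $L_1,R_1,L_2,R_2,\dots$ are independent of each other and of the sequence $(Z_i)$, with continuous distribution functions $F^L$ and $F^R$. Moreover, $c_{\mathcal T}:=\inf_{\mathcal T}F^LS^R>0$.

**Discussion on assumptions.** By (2), $\gamma=\mathbb E[1/P(O);\,O\text{ is a set}]$, so **C** is a moment condition. It always holds under double censoring.

Assumption **V** also holds under double censoring when $F^L$ and $F^R$ are continuous and the support of $T$ is an interval. Indeed, $G$ is then continuous on that interval. Once null sets are removed, its values outside are at least its value at the nearest endpoint.

Assumption **T** follows from the conditions of Djelladj et al. (2026) when $\mathcal T$ is the support of $T$, and then $c_{\mathcal T}=c_*$.

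**Theorem 3.1.** *Suppose that **C** and **G** hold, and let $0<c<c_*$. From $n$ records, the finite cascade returns $\lfloor cn-2n^{2/3}\rfloor$ points, and its error tends to zero uniformly over $\mathcal N(P)$.*

**Theorem 3.2.** *Suppose that **C**, **G** and **V** hold. The sequential cascade a.s. produces each output after finitely many steps, and its outputs are exactly iid with law $P$. For every $c\in(0,c_*)$, there is a constant $C=C(P,\Gamma,c)$ such that*

$$\frac N{c_*}\le\mathbb E M_N\le\frac Nc+C,\qquad N\ge1 .$$

*If the cascade is restarted after every $N$ outputs, the number of outputs per record converges a.s. to $N/\mathbb EM_N$, which tends to $c_*$ as $N\to\infty$.*

The next two results show that neither the rate nor Assumption **C** can be improved.

**Theorem 3.3.** *Consider the model of Section 2.1 with $P$ non-atomic. Alternatively, consider double or twice-censoring of iid pairs $(\mathbf X,T)$ that have a density, with all covariates recorded. For every $c>c_*$, there is a bounded centred function $\varphi$ with the following property. No sequence of procedures that turn $n$ records into $\lfloor cn\rfloor$ points has vanishing error under both $P$ and $P_n=(1+\varphi/\sqrt n)P$. This remains true if the censoring law is known.*

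**Theorem 3.4.** *Let $g\ge0$ satisfy $g(x)/x\to0$ as $x\to\infty$, and let $c>0$. For every sequence of procedures that turn $n$ records into $\lfloor cn\rfloor$ points, there are a density on $[0,1]$ and a coarsening at random by intervals such that*

$$G\ge\tfrac12,\qquad \mathbb E\big[g(1/P(O));\,O\text{ is a set}\big]<\infty,$$

*and the upper limit of the error is at least $1/2$.*

We now turn to twice-censoring, where the pairs $Z_i$ may have any joint law.

**Theorem 3.5.** *Suppose that **T** holds.*

*(i) For every $n$, there is a uniformly distributed ordering of the $n$ units, independent of $(Z_i)_{i\le n}$, whose first $N_n$ units are, in order, those in the first $N_n$ cells.*

*(ii) If $(T_i)$ is stationary and $0<c<c_{\mathcal T}$, then $\mathbb P(N_n\ge\lfloor cn\rfloor)\to1$. With probability tending to one, the first $\lfloor cn\rfloor$ cells therefore coincide with a simple random subsample of the complete data.*

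*(iii) If the $Z_i$ are iid and the shuffle is omitted, the outputs for successive $n$ are initial segments of one iid sequence with law $P$, and $\liminf N_n/n\ge c_{\mathcal T}$ a.s.*

**Remark 3.1.** The contents of the cells do not depend on $\mathcal T$. Using the first $\lfloor cn\rfloor$ cells thus requires no knowledge of the support.

**Remark 3.2.** The positive results hold in the sense that Theorem 3.3 rules out above $c_*$. Indeed, $P_n\in\mathcal N(P)$ for large $n$, and Theorem 3.5(ii) extends to $P_n$ by contiguity.

### 3.1. Comeback to robust regression

Assume that the pairs $Z_i$ are iid. In the setting of Theorem 3.2 with restarts, or of Theorem 3.5(iii), let $Z_1^*,\dots,Z^*_{N_n}$ be the outputs obtained from $n$ records. Let $\widetilde m_n$ be a complete-data estimator, such as (1), computed from them.

**Corollary 3.1.** *Let $\Omega\subset\mathbb R^d$, and let $(\rho_N)$ be regularly varying. If $\sup_\Omega|m_N-m|=O(\rho_N)$ a.s. for complete data with law $P$, then*

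$$\sup_{\mathbf x\in\Omega}|\widetilde m_n(\mathbf x)-m(\mathbf x)|=O(\rho_n)\quad\text{a.s.}$$

Indeed, $(Z^*_i)$ has the law of $(Z_i)$, and $N_n/n$ a.s. stays in a compact subset of $(0,1]$ for large $n$. For a regularly varying bandwidth, the rate $\sqrt{\log n/(nh_n^d)}+h_n^2$ therefore holds under these schemes whenever it holds for complete data. The same argument applies to any other estimator.

## 4. The bandwidth selection rule

In the setting of Section 3.1, cross-validation needs no censoring weights. For a weight function $w$, put

$$CV(h)=\frac1{N_n}\sum_{i=1}^{N_n}\big(T_i^*-\widetilde m_h^{(-i)}(\mathbf X_i^*)\big)^2w(\mathbf X_i^*),$$

where $\widetilde m_h^{(-i)}$ is the leave-one-out Nadaraya–Watson estimator. Let $\hat h$ minimize $CV$. For complete data, Härdle and Marron (1985) proved that the integrated squared error satisfies

$$ISE(\hat h)\big/\inf_hISE(h)\to1\quad\text{a.s.}$$

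This is a property of an iid sequence. It therefore holds for the recovered sample whenever $P$, $K_d$, $w$ and the range of bandwidths satisfy their conditions. Almost sure results for robust criteria transfer in the same way.

Finite-sample statements also transfer. Fit $\widetilde m$ on a fixed number of outputs, and compute its absolute residuals on the next $N$. Let $Q$ be the $\lceil(1-\alpha)(N+1)\rceil$-th smallest of them, with $Q=\infty$ if this index exceeds $N$. By exchangeability, a new pair satisfies

$$\mathbb P\big(|T-\widetilde m(\mathbf X)|\le Q\big)\ge1-\alpha .$$

Here the number of records read is random.

## 5. Conclusion

Under Assumptions **C** and **G**, $n$ iid records coarsened at random by an unknown mechanism are worth about $c_*n$ complete observations. The same holds for twice-censored data under **T**. Complete-data results can then be used without a new proof.

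The results have limits. They require $c_*>0$, and they do not cover censoring that depends on a continuous covariate. Dependent observations are treated only under twice-censoring. The rate $c_*$ is optimal for reproducing a whole sample, but a particular functional may be estimated more precisely from all the records. We have not studied numerical performance.

## Appendix. Proofs

**Lemma A1.** *Complete iid records with law (2) from an independent $P$-stream. Then the triples $(O_i,Z_i',\Delta_i)$ are iid and independent of the record times. Given $O_i=A$, the variables $Z_i'$ and $\Delta_i$ are independent, $Z_i'$ has law $P(\cdot\mid A)$, and $\Delta_i$ is exponential with rate $P(A)$. The completed stream is a $P$-stream, and $\mathbb P(O_i\text{ is exact}\mid Z_i')=G(Z_i')$.*

*Proof.* Condition on the records and their times. Let $\Pi_i$ consist of the points $(v-s_i(z),z)$, where $(v,z)$ runs over the donors that are unused after step $i$. We show by induction that $\Pi_i$ is a $P$-stream independent of $(Z_l',\Delta_l)_{l\le i}$.

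Only the steps with $O_i=A$ matter. The restrictions of $\Pi_{i-1}$ to $A$ and to $A^c$ are independent. The first is a Poisson process of rate $P(A)$ with marks of law $P(\cdot\mid A)$, and $(\Delta_i,Z_i')$ is its first point. Step (3) removes this point and shifts the others back by $\Delta_i$, which gives an independent copy of that process. The second restriction is unchanged. This completes the induction.

By (2), the law of $Z_i'$ is
$$G(z)P(dz)+\Gamma\{A:z\in A\}P(dz)=P(dz),$$
and the first term corresponds to exact records. □

**Lemma A2.** *Suppose that **C** holds and that $0<c<c_*$. In the setting of Lemma A1, let $\pi(\tau)$ be the probability that some record with time at most $\tau$ uses a donor with time greater than $(1-c)\tau$. Then, uniformly over $\mathcal N(P)$,*

$$\sum_{j\ge0}\pi\big(\tau(1-c)^{-j}\big)\to0\quad\text{as }\tau\to\infty .$$

*Proof.* Put $H=(1-c)\tau$. Condition on the records, their times and the first $i-1$ steps. If $O_i=A$, the probability that its donor has time greater than $H$ is

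$$\int_A\int_0^\infty e^{-P(A)x}\,\mathbf 1_{\{s_{i-1}(z)+x>H\}}\,dx\,P(dz).$$

Since $e^{-P(A)x}$ is the probability that $\Delta_i>x$, this is the conditional mean of $\int[(s_i-H)_+-(s_{i-1}-H)_+]\,dP$. Let $S_\tau$ be the function (3) after all the records with time at most $\tau$. Summing over $i$ gives

$$\pi(\tau)\le\int\mathbb E\big(S_\tau(z)-H\big)_+\,P(dz). \tag{A1}$$

For fixed $z$, the process $S_\tau(z)$ is compound Poisson, with Lévy measure

$$\mu_z(dx)=\Big(\int_{A\ni z}P(A)^2e^{-P(A)x}\,\Gamma(dA)\Big)dx .$$

Its first moment is $1-G(z)$, which is at most $1-c_*$ for almost every $z$. Its second moment $\sigma^2(z)$ satisfies

$$\int\sigma^2\,dP=\int\!\!\int_{A\ni z}\frac{2}{P(A)}\,\Gamma(dA)\,P(dz)=2\gamma<\infty. \tag{A2}$$

Write $S_\tau(z)=S'+S''$, where $S'$ collects the jumps of size at most $\tau$. With $\varepsilon=c_*-c$,

$$(S_\tau(z)-H)_+\le S''+(S'-\mathbb ES'-\varepsilon\tau)_+\le S''+\frac{(S'-\mathbb ES')^4}{(\varepsilon\tau)^3}.$$

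We have $\mathbb ES''=\tau\int_{x>\tau}x\,d\mu_z$ and

$$\mathbb E(S'-\mathbb ES')^4=\tau\int_{x\le\tau}x^4\,d\mu_z+3\tau^2\Big(\int_{x\le\tau}x^2\,d\mu_z\Big)^2 .$$

The last integral is at most $\min(\sigma^2(z),\tau)$. With $\omega(y)=\min(y,1/y)$, we obtain

$$\mathbb E(S_\tau(z)-H)_+\le\frac3{\varepsilon^3}\Big\{\int x^2\omega(x/\tau)\,d\mu_z+\sigma^2(z)\,\omega\big(\sigma^2(z)/\tau\big)\Big\}.$$

Summing geometric series gives $\sum_{j\ge0}\omega\big(x(1-c)^j/\tau\big)\le(2/c)\min(1,x/\tau)$. By (A1), the sum in the lemma is at most

$$\frac6{c\varepsilon^3}\int\Big\{\int x^2\min\Big(1,\frac x\tau\Big)d\mu_z+\sigma^2(z)\min\Big(1,\frac{\sigma^2(z)}\tau\Big)\Big\}P(dz).$$

This tends to zero by (A2) and dominated convergence.

For $P'\in\mathcal N(P)$, the Lévy measure is dominated by the fixed measure with density $\int_{A\ni z}4P(A)^2e^{-P(A)x/2}\,\Gamma(dA)$, whose second moment is $32\sigma^2(z)$. Since $P'\le2P$, the convergence is uniform. □

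**Lemma A3.** *Suppose that **C** and **G** hold. The law $Q_k$ of a draw of order $k$ satisfies*

$$\mathrm{KL}(P\,\|\,Q_k)\le(1-c_*)^k\log(1/c_*),$$

*where $\mathrm{KL}$ is the Kullback–Leibler divergence. The mean number of records read by the draw is at most $c_*^{-1}(1+\gamma/c_*)^k$.*

*Proof.* The densities $f_k=dQ_k/dP$ satisfy $f_0=G/\int G\,dP$ and

$$f_{k+1}(z)=G(z)+\int_{A\ni z}f_k(z)\frac{P(A)}{Q_k(A)}\,\Gamma(dA).$$

Each $f_k$ is essentially bounded and at least $c_*$. In particular, $\mathrm{KL}(P\|Q_0)\le\log(1/c_*)$.

The weights $G(z)$ and $\mathbf 1_{\{z\in A\}}\Gamma(dA)$ have total mass one. Jensen's inequality and $\log y\le y-1$ give

$$\begin{aligned}\mathrm{KL}(P\|Q_{k+1})&\le-\int(1-G)\log f_k\,dP+\int P(A)\log\frac{Q_k(A)}{P(A)}\,\Gamma(dA)\\&\le\int(1-G)(f_k-1-\log f_k)\,dP\\&\le(1-c_*)\,\mathrm{KL}(P\|Q_k).\end{aligned}$$

The mean costs satisfy $e_0\le1/c_*$. By Wald's identity,
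$$e_{k+1}=1+e_k\int\frac{P(A)}{Q_k(A)}\,\Gamma(dA)\le e_k(1+\gamma/c_*).\qquad\square$$

***Proof of Theorem 3.1.*** Suppose first that the supply of records is unlimited. Levels $1,\dots,D$ use a Poisson number of records, with mean at most $\tau_1/c\le n-n^{2/3}$. By Lemma A3, level $D+1$ uses $n^{o(1)}$ records on average. With probability tending to one, $n$ records therefore suffice, and level 1 has at least $cn-2n^{2/3}$ points.

The divergence of a $P$-stream on $(0,\tau_{D+1}]$ with respect to level $D+1$ is at most

$$(\log n)(1-c_*)^{\sqrt{\log n}}\log(1/c_*)\to0 .$$

By Pinsker's inequality, we may replace that level by a $P$-stream.

Now extend all the levels to $(0,\infty)$. By Lemma A1, each completed level is a $P$-stream, independent of the records and times of the levels with smaller index. The truncated cascade agrees with the extended one unless, for some $j\le D$, a record with time at most $\tau_j$ uses a donor with time greater than $\tau_{j+1}$. This has probability at most $\sum_{j\le D}\pi(\tau_j)$, which tends to zero by Lemma A2 because $\tau_D>\log n$.

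All these bounds are uniform over $\mathcal N(P)$. □

***Proof of Theorem 3.2.*** Fix a depth $D$, and replace level $D+1$ by an independent $P$-stream. By Lemma A1, every level of this modified cascade is a $P$-stream, and every call terminates. Rule (4) selects the true minimizer, because a donor $(v'',z'')$ not yet produced, with $z''\in A$, satisfies $v''-s(z'')\ge v-\sup_As$.

Let $\nu_j$ be the number of points produced at level $j$ in obtaining $\nu_1=N$ outputs. Put $p_j=\mathbb P(\nu_j>0)$, which is non-increasing in $j$. We bound $\Sigma=\sum_{j\le D+1}\mathbb E\nu_j$ uniformly in $D$.

*Step 1: contraction.* The dual of a VC class is a VC class (Assouad, 1983). Hence the functions $(A,\Delta)\mapsto\Delta\mathbf 1_A(z)$, $z\in\mathcal Z$, form a VC-subgraph class. Its envelope $\Delta$ has mean $\gamma$. A VC-subgraph class with an integrable envelope obeys the uniform law of large numbers in mean (van der Vaart and Wellner, 1996, Theorems 2.4.3 and 2.6.7). Since $\mathbb Es_1(z)=1-G(z)\le1-c_*$ for every $z$, each $\varepsilon>0$ admits an integer $\ell$ with

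$$\mathbb E\|s_\ell\|_\infty\le(1-c_*+\varepsilon)\ell .$$

Fix $j\le D$. The event $\{\nu_j>i\}$ is determined by the records and times of the levels $1,\dots,j-1$, the times of level $j$, and the first $i$ completed values of level $j$. By Lemma A1, it is independent of the later triples of level $j$. Cutting these triples into blocks of length $\ell$, we get, for the function (3) of level $j$,

$$\mathbb E\|s_{\nu_j}\|_\infty\le\mathbb E\|s_\ell\|_\infty\sum_{i\ge0}\mathbb P(\nu_j>i\ell)\le(1-c_*+\varepsilon)(\mathbb E\nu_j+\ell p_j). \tag{A3}$$

Suppose that a donor with time $v$ is produced while the record $O_i=A$ is being completed. Rule (4) has not yet applied, so $\Delta_i\ge v-\sup_As_{i-1}$. Hence $v\le\|s_i\|_\infty$.

Let $0=v_0<v_1<\cdots$ be the times of level $j+1$, and put $U=\sup_{i\ge0}\{i-(1+\varepsilon)v_i\}$. It follows that

$$\nu_{j+1}\le(1+\varepsilon)\|s_{\nu_j}\|_\infty+U\mathbf 1_{\{\nu_j>0\}}.$$

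The variable $U$ is integrable by Chernoff's bound, and it is independent of $\{\nu_j>0\}$. With $\lambda=(1+\varepsilon)(1-c_*+\varepsilon)$, inequality (A3) yields

$$\mathbb E\nu_{j+1}\le\lambda\,\mathbb E\nu_j+C_1p_j, \tag{A4}$$

where $C_1$ does not depend on $j$, $D$ or $N$. In particular, $\Sigma<\infty$.

*Step 2: extinction.* Condition on the records and times of the levels $1,\dots,j-1$ and on the completed stream of level $j$. This determines $\nu_j$. By Lemma A1, the first $\nu_j$ records of level $j$ are then all exact with probability at least $c_*^{\nu_j}$, in which case $\nu_{j+1}=0$. For every integer $k\ge1$, we thus have

$$c_*^k\,\mathbb P(0<\nu_j\le k)\le p_j-p_{j+1}.$$

Together with Markov's inequality, this gives $\sum_{j\le D}p_j\le c_*^{-k}+\Sigma/k$. Summing (A4), we find

$$\Sigma\le N+(\lambda+C_1/k)\Sigma+C_1c_*^{-k}.$$

Choose $\varepsilon$ and then $k$ so that $\lambda+C_1/k\le1-c$. We obtain $\Sigma\le N/c+C$ for all $D$. Consequently, $p_{D+1}\le\Sigma/(D+1)\to0$.

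*Step 3: conclusion.* The event $\{\nu_{D+1}=0\}$ is the event that the real cascade produces $N$ outputs without calling level $D+1$. On it, the two cascades perform the same steps. The real cascade therefore stops a.s. Its error is at most $p_{D+1}$ for every $D$, so it is zero. Monotone convergence gives $\mathbb EM_N\le N/c+C$.

Distinct outputs come from distinct exact records. Wald's identity then gives $NP(B)\le\mathbb EM_N\int_BG\,dP$ for every Borel set $B$. Taking $B=\{G<c_*+\varepsilon\}$ and letting $\varepsilon\to0$ proves the lower bound.

With restarts, the successive costs are iid, and the strong law gives the last assertion. □

***Proof of Theorem 3.3.*** Put $V=Z$ in the first setting and $V=T$ in the second. In both, $V$ is non-atomic and $G$ is a function of $V$. Moreover, the conditional law of $V$ given a censored record is a.s. absolutely continuous with respect to the law of $V$.

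Take $c'\in(c_*,c)$ and $B=\{G<c'\}$, so that $P(B)>0$. Repeated halving of $B$ gives centred orthogonal functions $\varphi_k(V)$ that equal $\pm1$ on $B$ and vanish elsewhere. A bounded orthogonal sequence tends to zero against every integrable function. Hence $\mathbb E[\varphi_k\mid O]\to0$ a.s. on censored records. By dominated convergence, some $\varphi=\varphi_k$ satisfies

$$I:=\mathbb E\big[\mathbb E[\varphi\mid O]^2\big]<cP(B).$$

The likelihood ratio of $P_n$ to $P$ for one record is $1+\mathbb E[\varphi\mid O]/\sqrt n$. The Hellinger affinity for $n$ records therefore tends to $e^{-I/8}$. For $\lfloor cn\rfloor$ complete observations, it tends to the smaller number $e^{-cP(B)/8}$.

A procedure cannot decrease the affinity, and the affinity is uniformly continuous for total variation. So the two errors cannot both tend to zero. □

***Proof of Theorem 3.4.*** Choose $n_j\uparrow\infty$ so fast that the numbers $\beta_j=j/n_j$ satisfy $\sum\beta_j<1$ and $\beta_j\,g(j^3/\beta_j)\le2^{-j}$. Take disjoint intervals $B_j\subset[0,1]$ of lengths $\beta_j$, and cut $B_j$ into $j^3$ equal pieces. Each piece has probability equal to its length. Outside the $B_j$, the density is one and there is no censoring.

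Draw independent fair bits $\eta_j$, and define the model on $B_j$ as follows. The density is constant on each half of each piece.

- If $\eta_j=0$, every piece has $\Gamma$-mass $1/4$ and carries two thirds of its probability on its left half.
- If $\eta_j=1$, the pieces are independently of two equally likely types. The first has $\Gamma$-mass $0$ and all its probability on the left half. The second has $\Gamma$-mass $1/2$ and all its probability on the right half.

Every model so obtained satisfies the stated conditions.

After averaging over the types, a single record from a piece is exact on the left, exact on the right or censored with probabilities $1/2$, $1/4$ and $1/4$, whatever the value of $\eta_j$. Among $n_j$ records, two come from the same piece of $B_j$ with probability at most $1/j$. Every test of $\eta_j$ based on these records thus has average error probability at least $1/2-o(1)$.

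On the other hand, about $cj$ of $\lfloor cn_j\rfloor$ complete observations fall in $B_j$. The proportion of them in left halves tends in probability to $2/3$ if $\eta_j=0$, and to $1/2$ if $\eta_j=1$. This gives a test whose average error probability vanishes.

Applying that test to the output of the procedure shows that the error of the procedure at $n_j$, averaged over the models, is at least $1/2-o(1)$. By the reverse Fatou lemma, its upper limit is at least $1/2$ for some model. □

The proof of Theorem 3.5 uses two properties of insertions.

**(I)** Follow one cell in each of two rows. Suppose that the first cell starts at or to the right of the second, and that its row receives all the insertions of the second row, and possibly others. Then it stays at or to the right of the second cell, and it is shifted whenever the second is.

**(II)** Fix $N$, and call the *head* the set of cells that will end in positions $\le N$. At each stage the head is an initial segment of the row, and an insertion that ends beyond $N$ is made to its right. Omitting such insertions leaves the head unchanged, and a cell to the right of the head stays to its right.

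**Lemma A4.** *Let $w_1<\dots<w_n$ be fixed. Let $C_1,\dots,C_n$ be iid with continuous distribution function $F$, and let $\sigma$ be an independent uniform permutation. For each $j$, list the units $i\le j$, first those with $C_i<w_j$ and then the others, each group by increasing $\sigma_i$. Let $\varrho_j$ be the rank of $j$ in this list. Insert the units $1,\dots,n$ at positions $\varrho_1,\dots,\varrho_n$, and let $\chi_j$ be the final position of unit $j$.*

*(a) The permutation $\chi$ is uniform.*

*(b) Let $1\le N\le N'\le n$ and $\varepsilon>0$. Put $\kappa(t)=\#\{j:w_j<t\}$, $f(x)=xe^{-\varepsilon^2x/2}$ and*

$$B(t)=\#\{j:w_j<t,\ \chi_j\le N\},\qquad V(t)=\#\{j:w_j<t,\ C_j<t,\ \sigma_j\le N'\}.$$

*Then $B\le V$ on the open half-line $E=\{t:N'F(t)>N+\varepsilon n\}$, except with probability at most $2\varepsilon^{-1}\int f(\kappa)\,dF$.*

*Proof.* (a) The pairs $(C_i,\sigma_i)$ are exchangeable. The ranks $\varrho_{j+1},\dots,\varrho_n$ are symmetric functions of the first $j$ pairs. Given these ranks, $\varrho_j$ is therefore uniform on $\{1,\dots,j\}$. The map $\varrho\mapsto\chi$ is a bijection, so $\chi$ is uniform.

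(b) Let $t$ decrease from $+\infty$, where $B=N\le N'=V$. At $w_j$, the count $B$ drops by one exactly when $\varrho_j\le B(w_j+)$, and $V$ drops by one exactly when $\varrho_j\le V(w_j+)$. These steps preserve $B\le V$. A violation on $E$ thus requires a unit $u$ with $w_u<C_u$, $C_u\in E$ and $B(C_u)>V(C_u)$.

Fix $t\in E$, different from all the $w_j$, with $t>w_u$. Let $V^{-u}(t)$ be the count without unit $u$. The variable $B(t)$ is determined by the ranks $\varrho_j$ with $w_j>t$, and these are the same for all values $C_u\le t$. Hence

$$\mathbb P\big(B(t)>V(t)\mid C_u=t\big)=\mathbb P\big(B(t)>V^{-u}(t)\mid C_u<t\big)\le\frac{\mathbb P\big(B(t)\ge V(t)\big)}{F(t)}.$$

By (a), $B(t)$ is hypergeometric with $\kappa(t)$ draws. The variable $V(t)$ is an independent thinning of a hypergeometric variable with $\kappa(t)$ draws, and its mean exceeds that of $B(t)$ by at least $\varepsilon\kappa(t)$. The moment generating functions of both are bounded by those of the corresponding binomial laws (Hoeffding, 1963, Theorem 4). Therefore

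$$\mathbb P\big(B(t)\ge V(t)\big)\le2e^{-\varepsilon^2\kappa(t)/2}.$$

Since $F>\varepsilon$ on $E$, integrating with respect to $F$ and summing over $u$ proves the claim. □

***Proof of Theorem 3.5.*** We compare the two passes with ideal passes that involve all $n$ units.

First condition on the $Z_i$ and $R_i$. Apply Lemma A4 to the ordered $W_i$, with $C_i=L_i$ and with $\sigma$ the shuffle. This gives ranks $r_i^\circ$ and a uniform permutation $J^\circ$, independent of the $Z_i$ and $R_i$.

Next condition on the $Z_i$ only. Apply the lemma to the ordered $-T_i$, with $C_i=-R_i$ and $\sigma=J^\circ$. This gives ranks $q_i^\circ$ and a uniform permutation $K^\circ$, independent of the $Z_i$.

*Proof of (i).* If $\delta_i\ne2$, then $r_i^\circ=r_i$. If $\delta_i=2$, then $r_i^\circ>b(W_i)$. By induction, the units with $\delta\ne2$ that are inserted before time $t$ occupy positions $\le b(t)$, and so they are never shifted by left-censored units. Thus $J_i^\circ=J_i$ when $\delta_i\ne2$.

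If $T_i<R_i$, then $q_i^\circ$ is the rank of $J_i^\circ$ among the units with $W_j\ge W_i$, while $r_i^\circ$ is its rank among those with $W_j\le W_i$. Hence $q_i^\circ=J_i^\circ-r_i^\circ+1$. In particular, $q_i^\circ=q_i$ when $\delta_i=0$.

We claim that

$$q_i^\circ\ge a(T_i)+1\quad\text{whenever }\delta_i\ne0. \tag{A5}$$

If $R_i<T_i$, then $q_i^\circ>\#\{j:W_j\ge T_i\}\ge a(T_i)$. Otherwise $\delta_i=2$ and $r_i^\circ\ge b(T_i)+1$, and (I) shows that unit $i$ is shifted at least $a(T_i)$ times in the first ideal pass. This proves (A5).

By (A5) and (I), every censored unit has $K_i^\circ\ge k(T_i)>N_n$. By (II), omitting these units from the second ideal pass leaves its first $N_n$ cells unchanged. This proves (i), with the ordering given by $K^\circ$.

*Proof of (ii).* Put $N=\lfloor cn\rfloor$ and $\varepsilon=(c_{\mathcal T}-c)/5$, and take $n\ge\max(1/\varepsilon,1/c)$. Define

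$$\begin{aligned}B_{N'}(t)&=\#\{i:W_i<t,\ J_i^\circ\le N'\},\\A_{N'}(t)&=\#\{i:W_i\ge t,\ J_i^\circ\le N'\},\\D_N(t)&=\#\{i:T_i\ge t,\ K_i^\circ\le N\}.\end{aligned}$$

For each $N'=\lfloor l\varepsilon n\rfloor$ with integer $1\le l\le1/\varepsilon$, apply Lemma A4(b) to the first ideal pass with the pair $(N',n)$. When $N'\ge N$, apply it also to the second with the pair $(N,N')$. We obtain

$$B_{N'}(t)\le b(t)\quad\text{if }F^L(t)>N'/n+\varepsilon, \tag{A6}$$

$$D_N(t)\le A_{N'}(t)\quad\text{if }N'S^R(t)>N+\varepsilon n. \tag{A7}$$

These ranges of $t$ are open, so the inequalities also hold for one-sided limits. The total exceptional probability is at most

$$\frac2{\varepsilon^2}\,\mathbb E\Big[\int f\big(\#\{i:W_i<t\}\big)\,dF^L(t)+\int f\big(\#\{i:T_i>t\}\big)\,dF^R(t)\Big]. \tag{A8}$$

Work outside the exceptional event, and fix $t\in\mathcal T$. Choose $l$ with $l\varepsilon<F^L(t)-\varepsilon\le(l+1)\varepsilon$. Then

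$$F^L(t)-3\varepsilon\le N'/n<F^L(t)-\varepsilon,$$

so (A6) holds on $[t,\infty)$ and (A7) holds at $t$.

A unit counted by $A_{N'}(t)$ satisfies $r_i^\circ\le B_{N'}(W_i+)\le b(W_i+)$, so it is not left-censored. By (A6), the cell that defines $a(t)$ starts to the right of the head associated with $N'$. It is therefore shifted by each of these units. Hence

$$D_N(t)\le A_{N'}(t)\le a(t),\qquad t\in\mathcal T. \tag{A9}$$

A unit with $K_i^\circ\le N$ satisfies $q_i^\circ\le D_N(T_i)\le a(T_i)$, so it is uncensored by (A5). By (A9) and (II), the cell that defines $k(t)$ stays to the right of the head associated with $N$. Thus $k(t)>N$ on $\mathcal T$, and (A8) bounds $\mathbb P(N_n<N)$.

Under stationarity, Poincaré's recurrence theorem shows that, for fixed $t$, each count in (A8) a.s. either remains zero or tends to infinity. The function $f$ is bounded and vanishes at $0$ and at infinity. So (A8) tends to zero by dominated convergence.

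*Proof of (iii).* For iid data, the shuffle does not change the law of the sample, so it may be omitted.

Append one record. If it enters the first pass, it is inserted at position $b(Y_{n+1})+1$, to the right of all the records already present. The earlier $r_i$, $J_i$ and $q_i$ are therefore unchanged. By (I), the functions $a$ and $k$ can only increase, so $N_{n+1}\ge N_n$. If the new record is uncensored, it ends at position $k(Y_{n+1})>N_n$, where $k$ is computed from the first $n$ records. By (II), the first $N_n$ cells are unchanged. Thus the outputs are nested.

For fixed $N$, parts (i) and (ii) show that the first $N$ outputs agree with an iid sample with probability tending to one as $n\to\infty$. These outputs do not depend on $n$, so they are exactly iid.

Finally, let $\xi$ be binomial with parameters $n$ and $p$, and put $\zeta=1-e^{-\varepsilon^2/2}$. Then $\mathbb Ef(\xi)\le np\,e^{-\zeta np}$. For $\beta>1$, the sum of this bound over $n=\lceil\beta^j\rceil$ is bounded uniformly in $p$. Hence (A8) is summable along this subsequence. The Borel–Cantelli lemma and the monotonicity of $N_n$ give $\liminf N_n/n\ge c/\beta$ a.s. Letting $\beta\downarrow1$ and $c\uparrow c_{\mathcal T}$ ends the proof. □

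## References

Assouad, P. (1983). Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282.

Benrabah, O., Bouhadjera, F., and Ould-Saïd, E. (2021). Local linear estimation of the regression function for twice censored data. *Statistical Papers*, 63:489–514.

Chang, M. N. (1990). Weak convergence of a self-consistent estimator of the survival function with doubly censored data. *Annals of Statistics*, 18:391–404.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237.

Djelladj, W., Benseradj, H., and Guessoum, Z. (2026). Almost sure convergence with rate of a robust regression estimator for twice-censored data. *Pakistan Journal of Statistics and Operation Research*, 22(3):377–405.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium*, 4:831–853.

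Gill, R. D., van der Laan, M. J., and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*, pages 255–294.

Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Annals of Statistics*, 21:611–624.

Härdle, W. (1984). Robust regression function estimation. *Journal of Multivariate Analysis*, 14:169–180.

Härdle, W., Janssen, P., and Serfling, R. (1988). Strong uniform consistency rates for estimators of conditional functionals. *Annals of Statistics*, 16:1428–1449.

Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Annals of Statistics*, 13:1465–1481.

Heitjan, D. F. and Rubin, D. B. (1991). Ignorability and coarse data. *Annals of Statistics*, 19:2244–2253.

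Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statistica Sinica*, 9:501–519.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4:213–219.

Kebabi, K. and Messaci, F. (2012). Rate of the almost complete convergence of a kernel regression estimate with twice censored data. *Statistics & Probability Letters*, 82:1908–1913.

Khardani, S. (2019). Relative error prediction for twice censored data. *Mathematical Methods of Statistics*, 28:291–306.

Patilea, V. and Rolin, J.-M. (2006). Product-limit estimators of the survival function with twice censored data. *Annals of Statistics*, 34:925–938.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 17:2545–2593.

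Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9:223–252.

Ren, J.-J. and Gu, M. (1997). Regression M-estimators with doubly censored data. *Annals of Statistics*, 25:2638–2664.

Taylor, J. M. G., Murray, S., and Hsu, C.-H. (2002). Survival estimation and testing via multiple imputation. *Statistics & Probability Letters*, 58:221–232.

Turnbull, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. *Journal of the American Statistical Association*, 69:169–173.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Volgushev, S. and Dette, H. (2013). Nonparametric quantile regression for twice censored data. *Bernoulli*, 19:748–779.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer, New York.

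Yao, Y.-C. (1997). On independence of $k$-record processes: Ignatov's theorem revisited. *Annals of Applied Probability*, 7:815–821.
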